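# The Ajne–Giné Test for Elliptical Symmetry in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soloveychik proposed to test elliptical symmetry by whitening the directions of the data with Tyler's estimator and applying the Ajne and Giné statistics. His main theorem asserts consistency in a fixed dimension, and it rests on an upper bound for the null law of the Giné statistic. We determine the joint null limit of the two statistics, with explicit centering and scaling, over the whole range $2\le p\le n-2$ of the dimension $p$ and the sample size $n$. We replace consistency by a finite-sample exponential bound that covers every alternative on the sphere. When $p\to\infty$ no faster than a small power of $n$, we find the asymptotic power uniformly over all distributions. This gives a necessary and sufficient condition for consistency. For $p$ as large as $n/2$ we find the exact asymptotic power against a skewed family. No assumption is made on the scatter matrix or on moments.

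## I. Introduction

Robust multivariate methods are usually justified by an elliptical model, and they are often applied when the dimension is not small compared with the sample size. A test of the model should therefore remain valid when the scatter matrix cannot be estimated accurately. This paper shows that the test of [1] has this property, and quantifies its power.

### A. Tests of Ellipticity

In fixed dimension there are bootstrap tests [2], tests based on spherical harmonics [3], and tests that are optimal against skewed alternatives [4]. Sobolev tests with estimated parameters were studied by Jupp [5]. Apart from [1], the closest work is that of Bolón and Paindaveine [6] on the spherical Cauchy model, also in fixed dimension. They show that group invariance makes their test distribution-free, and that estimation deletes one harmonic degree from its limit law.

In growing dimension, Tang and Li [7] prove consistency of a kernel test when $p$ is at most a small power of $n$. The tests of Wang and Lopes [8] and Wu et al. [9] allow $p\asymp n$ or more, but they examine only fourth moments and require moment conditions. Zhang and Feng [10] test for correlation between radius and direction, assuming a sparse precision matrix. For a known scatter matrix, high-dimensional uniformity tests are analyzed in [11], [12].

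### B. Scatter Estimation

Tyler's estimator [13] exists almost surely under the null hypothesis once $n>p$ [14], and it minimizes a geodesically convex function [15]. It can also be viewed as a rescaling of the observations into isotropic position [16], [17]. Zhang, Cheng and Singer [18] showed that the rescaling weights are nearly equal in high dimension. When $p\asymp n$, however, the estimator is not consistent in operator norm. The whitened sample cannot then be treated as a small perturbation of a uniform one.

### C. Approach and Contribution

We keep the test of [1] and strengthen its guarantees in two ways. Theorem 1 gives the null limit in all dimensions. Theorem 2 gives the power results.

For small $p$ the main tool is a deterministic expansion, valid for every measure near the uniform one. For large $p$ we integrate by parts on the Grassmannian, in the spirit of the infinitesimal form of Stein's method [19]. The classical Naimark complement of a tight frame reduces $p>n/2$ to $p<n/2$.

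Sections II and III set up the problem. Section IV states the auxiliary results, Section V the main theorems, and Section VI concludes. The longer proofs are in the Appendix.

## II. Notation and Setup

Let $\mathcal U$ be the uniform law on $\mathbb S^{p-1}$. For an invertible matrix $A$, let $A_*F$ be the image of a measure $F$ under $x\mapsto Ax/|Ax|$.

**Definition 1.** The laws $A_*\mathcal U$ are called *angular central Gaussian* (ACG).

The direction of a centered elliptical vector is ACG. Given $x_1,\dots,x_n\in\mathbb S^{p-1}$, Tyler's estimator $T$, the whitened sample and its Gram matrix are defined by
$$T=\frac pn\sum_i\frac{x_ix_i^\top}{x_i^\top T^{-1}x_i},\qquad t_i=\frac{T^{-1/2}x_i}{|T^{-1/2}x_i|},\qquad g_{ij}=t_i^\top t_j .$$
Throughout, $2\le p\le n-2$ and
$$q=n-p,\qquad \sigma^2=\frac{q}{p(n-1)},\qquad v=\frac1p+\frac1q-\frac3n .$$
Since $\sum_it_it_i^\top=(n/p)I$, we have the exact identity
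$$\sum_{i\ne j}g_{ij}^2=n(n-1)\sigma^2. \tag{1}$$

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\circ$ is the entrywise product. We write $X\prec Y$, or $X=O_\prec(Y)$, if for all $\delta,D>0$ we have $\mathbb P(|X|>n^\delta Y)\le n^{-D}$ for large $n$, uniformly in all indices. A quantity is *negligible* if it can be made $O(n^{-D})$ for any $D$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## III. Problem Formulation and Known Results

### A. The Test

The $x_i$ are i.i.d. with an arbitrary law $F$, and $\mathcal H_0$ states that $F$ is ACG. Put
$$k_A(x)=\frac{\arcsin x}{2\pi},\qquad k_G(x)=\frac{1-c_p\sqrt{1-x^2}}2,\qquad c_p=\frac{p-1}2\,\frac{\Gamma(\frac{p-1}2)^2}{\Gamma(\frac p2)^2}.$$
The Ajne and Giné statistics of [1] are
$$t_A=\frac1n\sum_{i,j}k_A(g_{ij}),\qquad t_G=\frac1n\sum_{i,j}k_G(g_{ij}).$$
The $g_{ij}$ are invariant under linear maps of the data, so their null law depends only on $(n,p)$. For weights $a,b\in(0,1]$, let $w_\alpha$ be the null $(1-\alpha)$-quantile of $W=at_A+bt_G$. The test rejects if $W>w_\alpha$ or if $T$ does not exist. Its level is at most $\alpha$.

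### B. Uniformity Statistics

Let $C_k$ be the Gegenbauer polynomials of the sphere, normalized by $C_k(1)=1$. Let $N_k$ be the dimension of the space of spherical harmonics of degree $k$. Then
$$k_A=\sum_{k\text{ odd}}\kappa_kC_k,\qquad k_G=\sum_{k\ge2\text{ even}}\kappa_kC_k,\qquad \kappa_k\ge0 .$$
For an unwhitened uniform sample and fixed $p$, the two statistics converge jointly to the corresponding sums of independent terms $\kappa_k\chi^2_{N_k}/N_k$ [20].

Multiplying the density of a coordinate on $\mathbb S^{p-1}$ by $c_p\sqrt{1-x^2}$ gives the density of a coordinate on $\mathbb S^p$. As $C_2=(px^2-1)/(p-1)$ and $N_2=(p-1)(p+2)/2$, this yields
$$\kappa_2=\frac{p+2}{4(p+1)} .$$

For a signed measure $\nu$ of total mass zero, write $\|\nu\|_k^2=\iint k(x^\top y)\,d\nu\,d\nu$. The subscripts $A$, $G$, $\circ$ refer to $k_A$, $k_G$ and $k_\circ=k_G-\kappa_2C_2$. Put $\|\nu\|_{a,b}^2=a\|\nu\|_A^2+b\|\nu\|_G^2$. If $F_n$ is the empirical law, then
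$$W=n\|(T^{-1/2})_*F_n-\mathcal U\|_{a,b}^2 .$$
We measure departure from $\mathcal H_0$ by
$$\Delta(F)=\inf_A\|A_*F-\mathcal U\|_{a,b}.$$

## IV. Reformulation and Auxiliary Results

### A. Measures Near the Uniform Law

**Lemma 1.** There is an absolute constant $K$ with the following property. Let $F$ be a probability measure with $\|F-\mathcal U\|_{1,1}\le\varepsilon\le p^{-K}$. Then some $A_*F$ has second moment matrix $I/p$. For every such $A$,
$$\|A_*F-\mathcal U\|_G^2=\|F-\mathcal U\|_\circ^2+O(p^K\varepsilon^3),$$
$$\|A_*F-\mathcal U\|_k^2=\|F-\mathcal U\|_k^2+O(p^K\varepsilon^3),\qquad k\in\{k_A,C_1,C_4\}.$$

Fix $c_0=1/(10K+100)$, and put
$$\varsigma^2=\frac{a^2}{2\pi^2p}+\frac{3b^2}{16p^4}.$$

**Proposition 1.** Let $p\to\infty$, $p\le n^{c_0}$, $0\le a\le1$ and $p^{-2}\le b\le1$. Suppose that $\|F-\mathcal U\|_{1,1}\le n^{-2/5}/2$, and set $D^2=a\|F-\mathcal U\|_A^2+b\|F-\mathcal U\|_\circ^2$. Then
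$$W=\tfrac a4+b\left(\tfrac12-\kappa_2\right)+nD^2+\varsigma Z_n+o_P(\varsigma+nD^2),\qquad Z_n\Rightarrow\mathcal N(0,1).$$

### B. The Whitened Sample as a Projection

Put $\gamma=p/n$. The matrix $P=(\gamma g_{ij})$ is an orthogonal projection of rank $p$ with constant diagonal $\gamma$.

**Lemma 2.** Under $\mathcal H_0$, the array $(g_{ij})_{i\ne j}$ has the law of $(-\frac qp\,g'_{ij})_{i\ne j}$, where $g'$ is the null Gram matrix of $n$ points in dimension $q$.

Define
$$\mu_l(v)=\prod_{i=0}^{l-1}\frac{2i+1}{1+2iv}.$$
For $v=1/d$, this is the moment of order $2l$ of a standardized coordinate on $\mathbb S^{d-1}$. The next result says that $1/v$ acts as an effective dimension.

**Proposition 2.** Assume $\mathcal H_0$ and $n^{c_0}\le p\le n/2$, and let $z_{ij}=g_{ij}/\sigma$ for $i\neq j$. Then
$$\mathbb Ez_{12}^4=\mu_2(v)+o(1/n),\qquad \frac1n\sum_{i<j}\left(z_{ij}^4-\mathbb Ez_{ij}^4\right)\Rightarrow\mathcal N(0,12).$$
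For each fixed $l\ge3$, we have $\mathbb Ez_{12}^{2l}=\mu_l(v)+O_\prec(1/n)$ and $\operatorname{Var}\sum_{i<j}z_{ij}^{2l}\prec n^2$.

## V. Null Law and Power in Growing Dimension

Define
$$\Theta(u,v)=\sum_{l=1}^5\left|\binom{1/2}{l}\right|\mu_l(v)\,u^l,\qquad m_{n,p}=\frac12+\frac{c_p(n-1)}2\Big[\Theta(\sigma^2,v)-\Theta\big(\tfrac1p,\tfrac1p\big)\Big].$$

**Theorem 1 (Null law).** Assume $\mathcal H_0$ and let $n\to\infty$. All chi-square variables below are independent.

(a) If $p$ is fixed, then
$$(t_A,t_G)\Rightarrow\Big(\sum_{k\text{ odd}}\frac{\kappa_k}{N_k}\chi^2_{N_k},\ \sum_{k\ge4\text{ even}}\frac{\kappa_k}{N_k}\chi^2_{N_k}\Big).$$

(b) If $\min(p,q)\to\infty$, at any rate, then
$$\Big(\frac{\pi\sqrt2}{\sigma}\big(t_A-\tfrac14\big),\ \frac{4}{\sqrt3\,\sigma^4}\big(t_G-m_{n,p}\big)\Big)\Rightarrow\mathcal N(0,I_2).$$

(c) If $q$ is fixed and $N=q(q^2-1)(q+6)/24$, then $2\pi n(t_A-\frac14)\Rightarrow q-\chi_q^2$, jointly with
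$$\frac{16n^4}{q^4}(t_G-m_{n,p})\Rightarrow\frac{24(\chi_N^2-N)}{q(q+2)(q+4)(q+6)}-\frac{12(3q+2)}{q(q+2)^2(q+4)} .$$

Every sequence of dimensions has a subsequence of one of these three types.

**Remark 1.** Part (a) follows the fixed-dimensional pattern of [5], [6] and is included for completeness. It replaces the stochastic bound of [1] by the exact limit. Whitening lowers the mean of the Giné limit by $\kappa_2$, which is about twice the value $\frac18+\frac1{16p}$ stated in [1]. Parts (b) and (c) show effects that have no fixed-dimensional counterpart. The variance of $t_A$ shrinks by the factor $1-p/n$, and that of $t_G$ by $(1-p/n)^4$.

**Theorem 2 (Power).** Fix $\alpha\in(0,1)$, and let $\Pi(F)$ be the probability of rejection.

(a) $\Delta(F)=0$ if and only if $F$ is ACG. There are an absolute constant $c>0$ and a constant $C_\alpha$ such that, for all $n,p,a,b$ and $F$,
$$n\Delta(F)^2\ge C_\alpha\,p\quad\Longrightarrow\quad 1-\Pi(F)\le e^{-cn\Delta(F)^2}.$$

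(b) If $p\to\infty$, $p\le n^{c_0}$ and $a,b\ge p^{-2}$, then
$$\sup_F\big|\Pi(F)-\Phi\big(n\Delta(F)^2/\varsigma-z_\alpha\big)\big|\to0,$$
where the supremum is over all probability measures on $\mathbb S^{p-1}$. In particular, the test is consistent against a sequence of alternatives if and only if $n\Delta^2/\varsigma\to\infty$.

(c) Let $a,b$ be fixed and $n^{c_0}\le p\le n/2$. Let $F$ be any linear image of the law with $\mathcal U$-density $1+\theta\operatorname{sign}(x^{(1)})$, where $\theta=\theta_n\in[0,1]$. Then
$$\Pi(F)=\Phi\Big(\frac{2\theta^2n}{\pi}\sqrt{\frac{1-p/n}{2p}}-z_\alpha\Big)+o(1).$$

**Remark 2.** For fixed $p$ and $F$, part (a) contains the consistency theorem of [1], now with an exponential rate. It includes discrete alternatives and alternatives that have no Tyler scatter matrix.

## VI. Conclusion

The test of [1] admits an explicit calibration in every dimension $2\le p\le n-2$, and its consistency can be made quantitative. As in [1], the center is known and only the directions are tested. The exponent $c_0$ is small and has not been optimized. For $p>n^{c_0}$ we obtain the exact power only for the family in Theorem 2(c), and the general case is left open.

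## Appendix

### A. Proof of Lemma 1

Here $O^*$ hides a fixed power of $p$. Let $M_j(\nu)=\int x^{\otimes j}d\nu$. The Taylor coefficient of $k_A+k_G$ of order $j\ge1$ is comparable to $j^{-3/2}$, uniformly in $p$. Hence
$$\|\nu\|_{1,1}^2\asymp\sum_{j\ge1}j^{-3/2}|M_j(\nu)|^2. \tag{2}$$

*Step 1: locating $A$.* For traceless symmetric $B$, let $\ell(B)=p\int\log(x^\top e^Bx)\,dF$. The condition on $A=e^{B/2}$ says that $B$ is a critical point of $\ell$. By geodesic convexity [15], this is equivalent to being a global minimizer. Every admissible $A$ has this form, up to a scalar and an orthogonal factor.

When $F=\mathcal U$, the linear term of $\ell$ vanishes and its quadratic term is $\frac p{2(p+2)}\|B\|_F^2$. So by (2), for $\|B\|_F=r\le1$,
$$\ell(B)\ge r^2/4-Cp(\varepsilon r+r^3).$$
This is positive at $r=C'p\varepsilon$ if $C'$ and then $K$ are large. Also $\ell(0)=0$, and $\ell$ is convex on lines through $0$. So minimizers exist, and all of them satisfy $\|B\|_F\le r$.

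*Step 2: the norms are almost invariant.* For $\nu$ of mass zero,
$$\|\nu\|_A^2=c\int_{|y|\le1}\nu\{x:y^\top x\le0\}^2dy,\qquad \|\nu\|_G^2=c'\int_{\|C^0\|_F\le1}\nu\{x:x^\top Cx\le0\}^2dC .$$
Here $C=C^0+tI$ ranges over symmetric matrices, $C^0$ is traceless, and $c,c'$ depend on $p$. The first formula is Ajne's. For the second, the set of $t$ for which the cone separates $x$ from $x'$ has length $|\langle C^0,xx^\top-x'x'^\top\rangle|$. The integral of this length over $C^0$ is proportional to $\sqrt{1-(x^\top x')^2}$.

Replacing $\nu$ by $A_*\nu$ amounts to the substitutions $y\mapsto Ay$ and $C\mapsto ACA$, which preserve volume. Both integrands are homogeneous of degree zero. The second vanishes for definite $C$, and otherwise $\|C\|_F\le\sqrt{p+1}\,\|C^0\|_F$. Along every contributing ray, the domain therefore changes by a factor $1+O(\sqrt p\,r)$. Consequently
$$\|A_*\nu\|_k^2=(1+O(p^3r))\|\nu\|_k^2,\qquad k\in\{k_A,k_G\}. \tag{3}$$

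*Step 3: conclusion.* Take $\nu=F-(A^{-1})_*\mathcal U$, so that $A_*\nu=A_*F-\mathcal U$. The $\mathcal U$-density of $(A^{-1})_*\mathcal U$ is
$$(x^\top e^Bx)^{-p/2}=1-\tfrac p2x^\top Bx+O(p^2r^2),$$
and $x^\top Bx$ is a harmonic of degree two. Thus $\|\nu\|_{1,1}=O^*(\varepsilon)$, and $\|\nu\|_k=\|F-\mathcal U\|_k+O^*(\varepsilon^2)$ for $k\in\{k_A,k_\circ,C_1,C_4\}$.

Expand $(Ax/|Ax|)^{\otimes j}$ to first order in $B$. By (2),
$$M_j(A_*\nu)=M_j(\nu)+O(r\|\nu\|_{1,1}+r^2),\qquad j\le4 .$$
This proves the claim for $C_1$ and $C_4$. Since $M_2(A_*\nu)=0$, it also gives $M_2(\nu)=O^*(\varepsilon^2)$, so $\|\nu\|_G^2=\|\nu\|_\circ^2+O^*(\varepsilon^4)$. The remaining claims follow from (3). ∎

### B. Proof of Proposition 1

We use Hall's theorem [21] in the following form. Let $h_n$ be uniformly bounded, symmetric, degenerate kernels with eigenvalues $\lambda_j$. If $\max_j\lambda_j^2/\sum_j\lambda_j^2\to0$ and $n\sum_j\lambda_j^2\to\infty$, then $n^{-1}\sum_{i\ne j}h_n(x_i,x_j)$ is asymptotically normal with mean zero and variance $2\sum_j\lambda_j^2$.

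Put $\varepsilon=n^{-2/5}$ and $k=ak_A+bk_\circ$. Since $\mathbb E\|F_n-F\|_{1,1}^2\le1/n$, Lemma 1 applies to $F_n$ with probability tending to one. It gives $W=n\|F_n-\mathcal U\|_k^2+o_P(\varsigma)$.

Write $k(x^\top y)=\langle f(x),f(y)\rangle$ with $f$ taking values in a Hilbert space. Let $m$ and $\Sigma$ be the mean and covariance of $f$ under $F$. Then $|m|=D\le\varepsilon$ and
$$n\|F_n-\mathcal U\|_k^2=k(1)+O(\varepsilon)+nD^2+2\sum_i\langle m,f(x_i)-m\rangle+\frac1n\sum_{i\ne j}\langle f(x_i)-m,f(x_j)-m\rangle .$$

Let $\Sigma_0$ be the covariance under $\mathcal U$. In $L^2(\mathcal U\otimes\mathcal U)$, Taylor's formula gives $k_A=C_1/(2\pi)+O(p^{-3/2})$ and $k_\circ=C_4/16+O(p^{-3})$. The squared norm of $C_k$ is $1/N_k$, with $N_1=p$ and $N_4\sim p^4/24$. Hence $2\operatorname{tr}\Sigma_0^2\sim\varsigma^2$. Every nonzero eigenvalue of $\Sigma_0$ has multiplicity at least $p$, so $\|\Sigma_0\|=o(\varsigma)$.

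The Taylor coefficients of $k^2$ are $O(j^{-3/2})$. By (2),
$$\|\Sigma+m\otimes m-\Sigma_0\|_F^2=\iint k^2\,d(F-\mathcal U)\,d(F-\mathcal U)=O(\varepsilon^2)=o(\varsigma^2).$$
So $\Sigma$ has the same two properties as $\Sigma_0$, and Hall's theorem applies to the last sum. The linear sum has variance at most $4nD^2\|\Sigma\|=o(\varsigma nD^2)$, and is therefore $o_P(\varsigma+nD^2)$. ∎

### C. Proof of Lemma 2

By invariance, take the $x_i$ to be the normalized rows of a standard Gaussian $n\times p$ matrix $X$. Its column space $V$ is uniform on the Grassmannian. Let $H$ be the projection onto $V$.

Let $U$ have rows $u_i=\sqrt\gamma\,t_i$, so that $U^\top U=I$ and $P=UU^\top$. We identify vectors with diagonal matrices where convenient. Then
$$V=e^{s/2}\operatorname{range}P\quad\text{for some } s\perp\mathbf 1 .$$
For fixed $P$, the function
$$\varphi_P(s)=\log\det(U^\top e^sU)-\gamma\textstyle\sum_is_i$$
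(cf. [16]) has gradient $\operatorname{diag}H-\gamma\mathbf 1$ and Hessian $L(H)=H\circ(I-H)$. This Hessian is the graph Laplacian with weights $H_{ij}^2$. Its kernel is spanned by $\mathbf 1$ unless $V$ splits along a partition of the coordinates, which has probability zero.

By strict convexity and the implicit function theorem, $(s,P)$ is unique and depends smoothly on $V$, on an open set of full measure. Finally, $V^\perp=e^{-s/2}\operatorname{range}(I-P)$ is a uniform subspace of dimension $q$, and $I-P$ has constant diagonal. So $I-P$ is the projection associated with $V^\perp$. ∎

### D. Proof of Proposition 2

Keep the notation of Appendix C. Put $Q=I-P$, $L=L(P)$, $J=\mathbf 1\mathbf 1^\top/n$ and
$$\beta=\gamma(1-\gamma),\qquad\tau^2=\frac\beta{n-1},\qquad\eta=\frac{(1-2\gamma)\tau}\beta,\qquad\rho=p^{-1/4}.$$
Then $P=\gamma I+\tau Z$, where $Z=(z_{ij})$ has zero diagonal. Note that $\beta\asymp\gamma$, $\tau\asymp\sqrt p/n$ and $\eta=O(p^{-1/2})$. The pseudoinverse of $L$ is $L^+$.

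**Step 1: a priori bounds.** We show that
$$\|s\|_\infty\prec p^{-1/2},\qquad z_{ij}\prec1, \tag{4}$$
$$\frac1n\sum_mz_{im}z_{jm}z_{km}z_{lm}=\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}+O_\prec(p^{-1/2}), \tag{5}$$
$$\beta L^+=I-J+R,\qquad R_{ij}\prec1/n,\qquad\|R\|\prec\rho. \tag{6}$$

For a unit vector $y$, the variable $y^\top Hy$ is $\mathrm{Beta}(p/2,q/2)$. By polarization, $H_{ij}-\gamma\delta_{ij}\prec\tau$.

Let $\mathcal I$ be a set of at most four indices. The law of the block $H_{\mathcal I^c,\mathcal I}$ is invariant under left orthogonal multiplication. Its Gram matrix is $H_{\mathcal I\mathcal I}-H_{\mathcal I\mathcal I}^2=\beta(I+O_\prec(p^{-1/2}))$. Realize a uniform frame as an orthonormalized Gaussian matrix. The entries of the block, divided by $\tau$, are then i.i.d. standard normals up to errors $O_\prec(p^{-1/2})$. Thus (5) holds for the off-diagonal entries of $H/\tau$.

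Write $L(H)/\beta=I-J-N$. Then $N_{ii}\prec p^{-1/2}$, and $N_{ij}=H_{ij}^2/\beta-1/n\prec1/n$ for $i\ne j$. By the version of (5) just proved, $(N^2)_{ij}\prec p^{-1/2}/n$ for $i\ne j$. So the $\ell_\infty$ operator norms of $N$ and $N^2$ are $O_\prec(1)$ and $O_\prec(p^{-1/2})$. It follows that the same norm of
$$\beta L(H)^+=(I-J+N)(I-N^2)^{-1}$$
is $O_\prec(1)$.

We now use a perturbation argument similar to that of [18]. Let $f(y)+\gamma\mathbf 1$ be the diagonal of the projection onto $e^{y/2}V$. A Neumann series gives, entrywise,
$$f(y)=f(0)+L(H)y+O_\prec(\gamma\|y\|_\infty^2).$$
For small $\delta>0$, the map $y\mapsto y-L(H)^+f(y)$ therefore preserves $\{y\perp\mathbf 1:\|y\|_\infty\le n^\delta p^{-1/2}\}$, outside an event of negligible probability. Brouwer's theorem gives a zero of $f$ in this set, and by uniqueness it is $-s$. This proves the bound on $s$.

The same series gives $|P_{ij}-H_{ij}|\prec\gamma\|s\|_\infty\prec\tau$, and shows that each row of $P-H$ has norm $O_\prec(\sqrt{\gamma/p})$. This completes (4), and it transfers (5) from $H$ to $P$ by Cauchy–Schwarz.

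Now define $N$ from $P$ instead of $H$. All its entries are $O_\prec(1/n)$, and $\|N\|^2\prec p^{-1/2}$. Then (6) follows from $R=N+N(I-N)^{-1}N$.

*Cutoff convention.* Let $\chi$ be a Lipschitz cutoff that equals one where $\|s\|_\infty\le1$ and $L\succeq\beta(I-J)/2$. Choose it to vanish unless $\|s\|_\infty\le2$ and $L\succeq\beta(I-J)/4$. On its compact support, the quantities below and their derivatives are polynomially bounded. By Step 1, $\chi=1$ outside an event of negligible probability. We insert $\chi$ in all integrals over the Grassmannian and omit the resulting negligible errors.

**Step 2: the law of $s$ given $P$.** An invertible matrix $M$ acts on the Grassmannian with Jacobian
$$|\det M|^p\det(U^\top M^\top MU)^{-n/2} \tag{7}$$
at $\operatorname{range}U$ [22]. Diagonal matrices translate $s$ and fix $P$. So the conditional density of $s$ is proportional to $e^{-n\varphi_P(s)/2}$.

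Fix $P$ for which the bounds of Step 1 on $Z$ and $R$ hold and $\mathbb P(\|s\|_\infty>\rho/2\mid P)$ is negligible. The other $P$ have negligible probability. Let $\mathbb E'$ be expectation given $P$ and $\|s\|_\infty\le\rho$. For smooth $f$ that is invariant under $s\mapsto s+c\mathbf 1$ and polynomially bounded with its gradient, integration by parts gives, up to a negligible error,
$$\mathbb E'[(H_{kk}-\gamma)f]=\tfrac2n\,\mathbb E'\partial_kf. \tag{8}$$
Put $K_{ij}=e^{(s_i-s_j)/2}H_{ij}$. The goal of this step is
$$\sum_{i\ne j}(\mathbb E'K_{ij}-P_{ij})^2\prec\tau^2\rho^2. \tag{9}$$

*Covariance of the weights.* We have
$$y^\top L(H)y=\min_M\big\|e^{s/2}(yU-UM)(U^\top e^sU)^{-1/2}\big\|_F^2 .$$
So $L(H)=(1+O(\rho))L$ as quadratic forms. By (6), the Hessian of $n\varphi_P/2$ on $\mathbf 1^\perp$ is $(1+O_\prec(\rho))/\vartheta$, where $\vartheta=2/(n\beta)\asymp1/p$.

The conditioning set is convex. Hence Lipschitz functions of $s$ have Gaussian concentration at scale $p^{-1/2}$, and the Brascamp–Lieb inequality gives $\operatorname{Cov}'s\preceq(1+O_\prec(\rho))\vartheta I$ [23]. For the matching lower bound, take a unit vector $y\perp\mathbf 1$ and put $Y=\frac n2y^\top\nabla\varphi_P$. By (8), $\operatorname{Cov}'(Y,y^\top s)=1$ and $\mathbb E'Y^2=(1+O_\prec(\rho))/\vartheta$. Now apply Cauchy–Schwarz.

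Let $\omega_k=ne^{s_k}/\sum_le^{s_l}$. The map $s\mapsto\omega-s$ is $O(\rho)$-Lipschitz. So, in operator norm,
$$C:=\operatorname{Cov}'\omega=\vartheta(I-J)+O_\prec(\vartheta\rho).$$

*Second moments.* Let $\Xi=U^\top\omega U-I$, $\xi_k=t_k^\top\Xi t_k$ and $d=\|\mathbb E'\omega-\mathbf 1\|_\infty=O(\rho)$. Then $\|\mathbb E'\Xi\|\le d$.

Talagrand's comparison inequality [24, §8.6] bounds the expected supremum of a sub-Gaussian process by that of its Gaussian counterpart. Combine it with the matrix Gaussian series bound [25]. With i.i.d. standard normal $\zeta_k$, we get
$$\mathbb E'\|\Xi-\mathbb E'\Xi\|\lesssim p^{-1/2}\,\mathbb E\Big\|\sum_k\zeta_ku_ku_k^\top\Big\|\lesssim\sqrt{\frac{\gamma\log p}p}\prec n^{-1/2}.$$
This norm is $\sqrt\gamma$-Lipschitz in $\omega$, so concentration gives $\mathbb E'\|\Xi\|^3\prec n^{-3/2}+d^3$.

With errors $O_\prec(\rho/n+d^2)$ in norm, we claim that
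$$\mathbb E'\Xi^2=\gamma\vartheta I,\qquad\mathbb E'[\xi_k\Xi t_k]=\gamma^2\vartheta\,t_k. \tag{10}$$
The covariance part of the first expectation is $U^\top(C\circ P)U$. The claim for it follows from Schur's bound $\|M\circ P\|\le\gamma\|M\|$.

The covariance part of the second is $\gamma^2\sum_lc_lg_{kl}t_l$, where $c=C(g_{kl}^2)_l$. By (4), the vector $(g_{kl}^2)_l$ is within $O_\prec(\sqrt n/p)$ of the $k$-th basis vector. The term $l=k$ gives the stated value. The other terms have total norm
$$O_\prec(\gamma^{3/2}p^{-1/2}|c|)=O_\prec\big(n^{-3/2}(1+\sqrt n/p)\big)=O_\prec(\rho/n).$$

*The mean of the weights.* Let $y_k=t_k^\top(I+\Xi)^{-1}t_k$. Then $H_{kk}=\gamma\omega_ky_k$ and $\partial_k\log y_k=\omega_k/n-H_{kk}$. Taking $f=1/y_k$ in (8) gives
$$\mathbb E'[\omega_k-1/y_k]=2/n+O(\rho/n).$$
On the other hand,
$$\omega_k-1/y_k=(L\omega)_k/\gamma+t_k^\top\Xi^2t_k-\xi_k^2+O(\|\Xi\|^3).$$
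By (10), the entries of $L\,\mathbb E'\omega/\gamma$ therefore equal a common constant, up to $O_\prec(\rho/n+d^2)$. Applying $\gamma L^+$ and using (6) gives $d\prec\rho/n+d^2$. Since $d=O(\rho)$, we conclude that $d\prec\rho/n$.

*Proof of (9).* Let $\psi_i=(I+\Xi)^{-1}t_i/y_i$, so that $K_{ij}=H_{ii}\,\psi_i^\top t_j$. By the Sherman–Morrison formula, $\psi_i$ does not depend on $s_i$. So (8) gives $\mathbb E'K_{ij}=\gamma\,t_j^\top\mathbb E'\psi_i$. Moreover,
$$\psi_i=t_i+(I-t_it_i^\top)\big(-\Xi t_i+\Xi^2t_i-\xi_i\Xi t_i\big)+O(\|\Xi\|^3).$$
By (10) and the bound on $d$, we get $|\mathbb E'\psi_i-t_i|\prec\rho/n$. Since $\sum_jt_jt_j^\top=I/\gamma$, this proves (9).

**Step 3: integration by parts in $P$.** For $i\ne j$, let $Y_{ij}$ be the vector field on the Grassmannian generated by the matrix unit $E_{ij}$, multiplied by $e^{(s_i-s_j)/2}$. It moves $V$ along $e^{s/2}e^{tE_{ij}}\operatorname{range}P$. In the coordinates $(s,P)$,
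$$\dot s=2\lambda,\qquad\dot P=Q(E_{ij}-\lambda)P+P(E_{ji}-\lambda)Q,\qquad\lambda=L^+\operatorname{diag}(QE_{ij}P).$$
Here $\lambda$ is determined by $\operatorname{diag}\dot P=0$. By (7), $\operatorname{div}Y_{ij}=-nK_{ij}+\lambda_i-\lambda_j$.

For an edge $e=\{i,j\}$, put $Y_e=\frac\tau{2\beta}(Y_{ij}+Y_{ji})$. Then
$$-\operatorname{div}Y_e=\frac\tau{2\beta}\Big[n(K_{ij}+K_{ji})-P_{ij}\big(L^+_{ii}+L^+_{jj}-2L^+_{ij}\big)\Big].$$
By (9) and exchangeability, $\mathbb E'K_{ij}-P_{ij}$ has $L^2$ norm $O_\prec(\tau\rho/n)$. Also
$$\frac{\tau^2}\beta\Big(n-\frac1\beta\Big)=1-\eta^2-\frac3{n-1}.$$
Put $\Gamma_{ef}=Y_ez_f$. Let $G(z)\prec1$ be smooth, and polynomially bounded together with its gradient. The divergence theorem and (6) give
$$\big(1-\eta^2-\tfrac3n\big)\mathbb E[z_eG]=\sum_f\mathbb E[\Gamma_{ef}\,\partial_fG]+O_\prec(\rho/n). \tag{11}$$

For $f=\{k,l\}$,
$$2\beta\,\Gamma_{ef}=P_{ik}Q_{jl}+P_{il}Q_{jk}+P_{jk}Q_{il}+P_{jl}Q_{ik}-w_e^\top L^+w_f .$$
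The vector $w_e$ has entries $(1-2\gamma)P_{ij}$ at $i$ and $j$, and $-2P_{im}P_{jm}$ at every other $m$. Treating these two kinds of entries separately, (6) gives
$$w_e^\top Rw_f\prec\tau^2/n+\tau^3+\rho n\tau^4\lesssim\beta^2\rho/n .$$
The product $w_e^\top w_f$ is evaluated by (5). Up to $O_\prec(\rho/n)$, we obtain
$$\begin{aligned}\Gamma_{12,12}&=1-\eta^2z_{12}^2-(z_{12}^2+2)/n,\\ \Gamma_{12,13}&=\tfrac12(\eta z_{23}-\eta^2z_{12}z_{13})-z_{12}z_{13}/n,\\ \Gamma_{12,34}&=-(z_{13}z_{24}+z_{14}z_{23})/n.\end{aligned} \tag{12}$$

Take $G=z_e^3$ in (11) and use $\mathbb Ez_e^2=1$. This gives
$$(1+2\eta^2)\,\mathbb Ez_e^4=3(1-2/n)+O_\prec(\rho/n).$$
Since $v=\eta^2+1/n+O(1/(np))$, the formula for $\mathbb Ez_{12}^4$ follows.

**Step 4: moments of finitely many entries.** Consider polynomials of bounded degree in the entries of a fixed corner of $Z$. Write the right sides of (12) as $\Gamma^\eta_{ef}-r_{ef}/n$, so that $r_{ef}$ is quadratic, and set
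$$\mathcal A_\eta=(1-\eta^2)\sum_ez_e\partial_e-\sum_{e,f}\Gamma^\eta_{ef}\partial_e\partial_f .$$
This operator does not raise degrees, and $\mathcal A_0$ is the Hermite number operator. For small $\eta$, each polynomial thus has a decomposition $G=E_\eta G+\mathcal A_\eta\Psi$ with a unique constant $E_\eta G$. Both this constant and $\Psi$ are rational in $\eta$ and regular at zero. The functional $E_0$ is the standard Gaussian expectation.

If $\eta^{-2}=m$ is an integer, then $E_\eta$ is the expectation for $z_{ij}=\sqrt m\,w_i^\top w_j$, with $w_i$ i.i.d. uniform on $\mathbb S^{m-1}$. Indeed, the field $w_j-(w_i^\top w_j)w_i$ on the $i$-th sphere has divergence $-(m-1)w_i^\top w_j$. Symmetrizing in $i,j$ shows that $\mathcal A_\eta\Psi$ has mean zero in this model. By rationality, an identity that holds for all large $m$ holds for all small $\eta$.

Applying (11) to each $\partial_e\Psi$ gives
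$$\mathbb EG-E_\eta G=\frac1n\,\mathbb E\Big[3\sum_ez_e\partial_e\Psi-\sum_{e,f}r_{ef}\partial_e\partial_f\Psi\Big]+O_\prec(\rho/n).$$
In particular,
$$\mathbb EG=E_\eta G+O_\prec(1/n). \tag{13}$$
Since $E_\eta z_{12}^{2l}=\mu_l(\eta^2)$, this proves the formula for the higher moments.

Suppose further that, up to coefficients $O(\eta)$, $G$ is a product of Hermite polynomials in distinct entries, of total degree at least five. Then $\Psi$ is a multiple of the same product, up to $O(\eta)$. By orthogonality, the Gaussian mean of the bracket above is $O(\eta)$. Applying (13) to the bracket improves the error in (13) to $O_\prec(\rho/n)$ for such $G$.

Now let $h(z)=z^{2l-1}-\mu_l(\eta^2)z$ with $l\ge2$, and put $h_{ij}=h(z_{ij})$ and $B=(h_{ij})$. In the i.i.d. model, $\mathbb E[h_{12}w_1\mid w_2]=0$. So $E_\eta$ vanishes on each of
$$h_{12}h_{23}z_{31},\qquad h_{12}z_{12}h_{13}z_{13},\qquad z_{12}^2h_{23}z_{31}h_{24}z_{41},$$
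$$h_{12}z_{23}h_{34}z_{41},\qquad z_{12}h_{23}z_{31}z_{14}h_{45}z_{51}.$$
Their expectations are $O_\prec(1/n)$. For $l=2$, the last two are $O_\prec(\rho/n)$. Summing over indices gives, for every $l$,
$$\mathbb E\operatorname{tr}(B^2Z)\prec n^2,\qquad\mathbb E\|BP\|_F^2=\gamma\,\mathbb E\|B\|_F^2+\tau\,\mathbb E\operatorname{tr}(B^2Z)\prec\beta n^2. \tag{14}$$
For $l=2$ it also gives
$$\mathbb E\operatorname{tr}(BZBZ)\prec\rho n^3,\qquad\mathbb E(BZ)_{11}^2\prec n,\qquad\mathbb E(ZBZ)_{11}^2\prec\rho n^3.$$
Put $d_B=\operatorname{diag}(QBP)$. Then
$$\|QBP\|_F^2=\beta\|B\|_F^2+(1-2\gamma)\tau\operatorname{tr}(B^2Z)-\tau^2\operatorname{tr}(BZBZ),$$
$$d_B=(1-2\gamma)\tau\operatorname{diag}(BZ)-\tau^2\operatorname{diag}(ZBZ).$$
For $l=2$ we have $\mathbb Eh_{12}^2\to6$, and therefore
$$\mathbb E\|QBP\|_F^2=(6+o(1))\beta n^2,\qquad\mathbb E\,d_B^\top L^+d_B=o(\beta n^2). \tag{15}$$

**Step 5: variances.** Let $G$ be polynomially bounded, and suppose $dG=\langle G',dZ\rangle$ along the projections with constant diagonal, with $G'$ symmetric. Then, up to a negligible term,
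$$\operatorname{Var}G\lesssim\beta^{-1}\,\mathbb E\|QG'P\|_F^2. \tag{16}$$

To see this, note that a tangent vector $\dot H$ is generated by the matrix $\dot H$ itself. Put $M=e^{-s/2}\dot He^{s/2}$. As in Step 3, $\dot P$ is the orthogonal projection of $QMP+PM^\top Q$ onto the tangent vectors with zero diagonal. So $\|\dot P\|_F\lesssim\|\dot H\|_F$ on the support of $\chi$. Now apply the Poincaré inequality on the Grassmannian, whose constant is $O(1/n)$ [19], and use $n\tau^2\asymp\beta$.

By (1), $\langle Z,dZ\rangle=0$. So for $G=\sum_ez_e^{2l}$ we may take $G'=lB$. Then (14) and (16) give $\operatorname{Var}G\prec n^2$, as claimed.

From now on let $l=2$. For $G=\|QBP\|_F^2$ we may take
$$G'=(h'(z_{ij}))\circ(QBP+PBQ)+\tau(B^2-2BPB).$$
Then $\|QG'P\|_F\prec(1+\tau n)\|BP\|_F$, so $\operatorname{Var}G\prec pn^2$, which is $o(\beta^2n^4)$. Together with (15), this gives
$$\frac1{n^2}\sum_{e,f}h_e\Gamma_{ef}h_f=\frac{\|QBP\|_F^2-d_B^\top L^+d_B}{2\beta n^2}\to3\quad\text{in }L^1. \tag{17}$$

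**Step 6: the limit.** Let $S=n^{-1}\sum_e(z_e^4-\mathbb Ez_e^4)$. Apply (11) with $G=h_ee^{\mathrm iyS}$ and sum over $e$. By (1) and (12),
$$\sum_e\Big[\big(1-\eta^2-\tfrac3n\big)z_eh_e-\Gamma_{ee}h'(z_e)\Big]=(1+2\eta^2)\,nS+\text{const}+O_\prec(n\rho).$$
The case $y=0$ shows that the constant is $O_\prec(n\rho)$. By (1) again, $\sum_f\Gamma_{ef}z_f=0$, so $z_f^3$ may be replaced by $h_f$ in the derivative of $S$. Now (17) gives
$$\mathbb E[Se^{\mathrm iyS}]=12\,\mathrm iy\,\mathbb Ee^{\mathrm iyS}+o(1),$$
locally uniformly in $y$. Solving this differential equation yields $\mathbb Ee^{\mathrm iyS}\to e^{-6y^2}$. ∎

### E. Proof of Theorem 1

Part (a) follows from Lemma 1 with $\varepsilon=n^{-2/5}$ and the i.i.d. limit in Section III-B. For the other parts, we pass to subsequences and treat $t_G$ in three cases.

*Case 1: $p\to\infty$ and $p\le n^{c_0}$.* Apply Proposition 1 with $F=\mathcal U$, $a=0$ and $b=1$. It remains to compare the centerings. Put $u=1/p$. At the point $(u,u)$, up to $O(u^3)$,
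$$\partial_1\Theta=\tfrac12+\tfrac34u+\tfrac{21}{16}u^2,\qquad\partial_2\Theta=-\tfrac34u^2,\qquad c_p=1+\tfrac12u+\tfrac58u^2 .$$
Also $(n-1)(\sigma^2-u)=-(1-u)$ and $(n-1)(v-u)=-2+O(p/n)$. Hence
$$m_{n,p}=\tfrac12-\tfrac14(1+u-u^2)+O(u^3+1/n)=\tfrac12-\kappa_2+o(\sigma^4).$$

*Case 2: $\min(p,q)\ge n^{c_0}$.* By Lemma 2, Proposition 2 also holds for $p>n/2$ in this range. We have
$$t_G=\frac n2-\frac{c_p}n\sum_{i<j}\sqrt{1-\sigma^2z_{ij}^2},\qquad\sigma^2\le n^{-c_0}.$$
Expand the root to a large fixed order, so that by (4) the remainder is $o_P(\sigma^4)$. Expand $1/c_p=1-\sum_l|\binom{1/2}l|\mu_l(1/p)p^{-l}$ to the same order.

The quadratic term is constant by (1). By Proposition 2, each term with $l\ge3$ may be replaced by its value at $\mu_l(v)$, at a cost $o_P(\sigma^4)$. The terms with $l\ge6$, which $\Theta$ omits, contribute $O(p^{-5})=o(\sigma^4)$ to the difference of the two expansions. For $p\le n/2$ this holds because $(\sigma^2,v)$ is within $O(1/n)$ of $(1/p,1/p)$. For $p>n/2$ it holds for each expansion separately. Thus
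$$t_G=m_{n,p}+\frac{c_p\sigma^4}{8n}\sum_{i<j}(z_{ij}^4-\mathbb Ez_{ij}^4)+o_P(\sigma^4),$$
and the limit follows because $c_p\to1$.

*Case 3: $q\le n^{c_0}$.* Write $g_{ij}=-(q/p)g'_{ij}$ as in Lemma 2, and put $\sigma'=p\sigma/q$. In dimension $q$, let $V_k=n^{-1}\sum_{i\ne j}C_k(g'_{ij})$. By Lemma 1, $V_1$ and $V_4$ differ from their i.i.d. versions by $o_P(q^{-2})$. For fixed $q$ they converge to independent variables $\chi^2_{N_k}/N_k-1$. For $q\to\infty$, Hall's theorem gives $q^2V_4\Rightarrow\mathcal N(0,48)$.

Use (1) and the identity
$$x^4=\frac{q^2-1}{(q+2)(q+4)}C_4(x)+\frac{6x^2}{q+4}-\frac3{(q+2)(q+4)} .$$
Since $\sigma'^2=\frac1q(1-\frac{q-1}{n-1})$ and $v=\frac1q-\frac2n+O(q/n^2)$, we find
$$\frac1n\sum_{i\ne j}\big(g_{ij}'^4-\sigma'^4\mu_2(v)\big)=\frac{(q^2-1)V_4}{(q+2)(q+4)}-\frac{12(3q+2)}{q(q+2)^2(q+4)}+O(1/n). \tag{18}$$
As $|g_{ij}|\le q/p$, Taylor's formula shows that $t_G-m_{n,p}$ equals $\frac{c_p}{16}(q/p)^4$ times (18), up to $O(q^6/n^5)$. Likewise,
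$$t_A-\tfrac14=-\frac{qV_1}{2\pi p}+O(q^3/n^2).$$
This proves (c), and the limit of $t_G$ in (b).

*The Ajne statistic in (b).* Multiply the observations by independent fair signs $\xi_i$. This preserves the null law and the value of $t_G$. It turns $t_A-\frac14$ into
$$\frac1{2\pi n}\sum_{i\ne j}\xi_i\xi_j\arcsin g_{ij}.$$
In all three cases, $\sum_{i\ne j}g_{ij}^4=o_P(n^2\sigma^2)$. This follows respectively from (18) in dimension $p$, from (4), and from $|g_{ij}|\le q/p$. A conditional variance bound therefore lets us replace $\arcsin g_{ij}$ by $g_{ij}$.

The matrix $M=P/\gamma-I$ has $\|M\|_F^2=n(n-1)\sigma^2$ and $\|M\|^2/\|M\|_F^2\le1/\min(p,q)$. By de Jong's theorem [26], $\xi^\top M\xi/(\sqrt2\|M\|_F)\Rightarrow\mathcal N(0,1)$ for symmetric matrices with zero diagonal and $\|M\|/\|M\|_F\to0$. This limit holds conditionally on the original sample, which gives independence from $t_G$. ∎

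### F. Proof of Theorem 2

**(a)** Clearly $\Delta=0$ for ACG laws. Conversely, suppose $\Delta(F)=0$. By (2), there are $A_k$ of norm one such that $(A_k)_*F\to\mathcal U$ weakly and $A_k\to A$.

Suppose $A$ is singular. If $F(\ker A)<1$, the weak limit charges the range of $A$. If $F(\ker A)=1$, the weak limit has a singular second moment matrix. Both are impossible for $\mathcal U$. So $A$ is invertible and $A_*F=\mathcal U$.

Next, $m_{n,p}$ is bounded, because $n|\sigma^2-1/p|$ and $n\sigma^4|v-1/p|$ are bounded. By Theorem 1 and a subsequence argument, the null laws of $t_A+t_G$ form a tight family. Hence $w_\alpha$ is bounded by a constant depending only on $\alpha$.

Let $\mathcal D(\nu)=\sup_f|\int f\,d\nu|$, where $f$ ranges over the functions $\operatorname{sign}(y^\top x)$ and the products of two such functions. This quantity is invariant under $\nu\mapsto A_*\nu$. For standard Gaussian $y$,
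$$\mathbb E\operatorname{sign}(y^\top x)\operatorname{sign}(y^\top x')=\tfrac2\pi\arcsin(x^\top x').$$
The nonconstant even Taylor coefficients of $\arcsin^2$ and of $k_G$ are positive and comparable. Therefore $\|A_*\nu\|_{a,b}\le C\mathcal D(\nu)$ for every $A$. Whenever $T$ exists, it follows that
$$\sqrt{W/n}\ge\Delta(F)-C\,\mathcal D(F_n-F).$$
If $n\Delta^2\ge C_\alpha p$ with $C_\alpha$ large, acceptance thus forces $\mathcal D(F_n-F)\ge\Delta/(2C)$.

The class of functions has VC dimension $O(p)$, so $\mathbb E\mathcal D(F_n-F)=O(\sqrt{p/n})$ [24, §8.3]. The bounded differences inequality now gives the stated bound.

**(b)** Consider any sequence of laws. If $\Delta\ge n^{-9/20}$, then $\Pi(F)\to1$ by (a), and the normal expression also tends to one.

Otherwise, use invariance to replace $F$ by a linear image with $\|F-\mathcal U\|_{a,b}^2\le\Delta^2+n^{-2}$. Then $\|F-\mathcal U\|_{1,1}\le2pn^{-9/20}$, so Proposition 1 applies. Lemma 1, applied to $F$ itself, gives
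$$\Delta^2-O(p^Kn^{-6/5})\le D^2\le\Delta^2+n^{-2}.$$
Hence $nD^2=n\Delta^2+o(\varsigma)$. Proposition 1 with $F=\mathcal U$ gives
$$w_\alpha=\tfrac a4+b(\tfrac12-\kappa_2)+\varsigma(z_\alpha+o(1)).$$
Comparing this with the expansion of $W$ under $F$ proves the claim.

**(c)** By invariance, take the linear map to be the identity. Write $x_i=\xi_iy_i$, where the $y_i$ are uniform on the hemisphere $\{x^{(1)}>0\}$ and the $\xi_i$ are independent signs of mean $\theta$. Then $t_G$ has its null law, so $t_G-m_{n,p}=o_P(\sigma)$.

Independently of the $y_i$, couple each $\xi_i$ with a fair sign $\xi_i^0$ so that $\mathbb P(\xi_i\ne\xi_i^0)=\theta/2$. The points $\xi_i^0y_i$ form a null sample. Let $t_A^0$, $X$, $H$ and $P$ refer to this sample. Let $M$ have zero diagonal and off-diagonal entries $\arcsin g_{ij}$, computed from the $y_i$. Then
$$2\pi n(t_A-t_A^0)=\xi^\top M\xi-\xi^{0\top}M\xi^0 .$$
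Given the $y_i$, this difference has mean $\theta^2\mathbf 1^\top M\mathbf 1$ and variance $O(\theta\|M\|_F^2+\theta^2n\|M\|^2)$.

By (1) and (4), we have $\|M\|_F^2=O(n^2/p)$, $\|M\|=O_P(n/p)$ and $\|P-H\|=o_P(1)$. Using (4) once more to linearize the arcsine,
$$\gamma\,\mathbf 1^\top M\mathbf 1=\xi^{0\top}H\xi^0-p+o_P(n).$$
The vector $\xi^0$ consists of the signs of the first column of $X$. Its squared projection on that column is $\frac2\pi n+o_P(n)$. The other columns are independent of the first, so they capture a fraction $\gamma+o_P(1)$ of the remaining squared length. Hence
$$\gamma\,\mathbf 1^\top M\mathbf 1=\tfrac2\pi(1-\gamma)n+o_P(n).$$

Put $\Lambda=\frac2\pi\theta^2n\sqrt{(1-\gamma)/(2p)}$. Then $\pi\sqrt2\,(t_A-t_A^0)/\sigma$ has conditional mean $\Lambda(1+o_P(1))$. Its conditional variance is $O_P(\theta+\theta^2n/p)=o_P(1+\Lambda)$. Theorem 1(b), applied to $t_A^0$ and to $w_\alpha$, completes the proof. ∎
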